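# Expected Shortfall Model Averaging without a Consistent Value-at-Risk Forecast

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Zhang and Zeng (2026) prove that two-stage model averaging is asymptotically optimal for the true expected shortfall (ES) when its first stage recovers the true value-at-risk (VaR). This paper determines what can be achieved without that condition. For their cross-validation weights, we prove an oracle inequality with leading constant one that allows an inconsistent first stage. It gives both of their optimality statements for up to $\exp\{o(n)\}$ models, with $2+\nu$ moments and no density condition. Even for a wrong VaR forecast, these weights lose at most a logarithmic factor against the best weights, and this factor can occur. We then construct weights that lose only a constant factor, determined by the law of the regressors alone. A lower bound matches this constant up to a factor that tends to one with the number of regressors. For Gaussian regressors the constant lies between 2.96 and 5.93 in every dimension.

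*Keywords:* Asymptotic optimality; Forecast combination; Minimax ratio; Misspecification; Tail risk

## 1 Introduction

Forecasts of downside risk guide capital requirements and macroeconomic policy. For a response $Y$, covariates $X$ and a fixed level $\tau\in(0,1)$, the conditional VaR and ES are

$$v_0(X)=F_{Y|X}^{-1}(\tau),\qquad e_0(X)=\frac1\tau\int_0^\tau F^{-1}_{Y|X}(u)\,du .$$

No loss function elicits ES alone (Gneiting, 2011). A common remedy is to estimate VaR, form a pseudo response, and regress it on the covariates (Barendse, 2020; He, Tan and Zhou, 2023).

Wu, Zhang and Zeng (2026), hereafter WZZ, average over candidate models in both steps and call the method ESMA. Their main result, Theorem 4, has two parts. The weights are asymptotically optimal for a pseudo-ES. They are also optimal for the true ES under their Assumption 10(iv), which in effect requires a consistent VaR forecast. That assumption generally fails when a relevant covariate is unobserved, one of the situations that motivate averaging. Their risks also include the irreducible noise variance, so the theorem says little when forecast errors are small.

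Finer guarantees are known when the response is observed. Wan, Fang and Jiang (2025) prove excess-risk optimality of cross-validation weights. Peng (2025), Cui and Yang (2026), and Yu, Li and Zhang (2026) give finite-sample oracle bounds. For generated responses, the bounds of Foster and Syrgkanis (2023), Kallus and Oprescu (2023), and Yu, Tan, Wang and Zhou (2025) contain an additive term in the first-stage error. We know of no oracle inequality for ES averaging that is free of such a term.

This paper makes three contributions.

First, we replace Assumption 10(iv) by a weaker condition. Only the part of the first-stage bias that is correlated with the second-stage regressors affects the choice of weights.

Second, we drop the condition altogether. ESMA then remains within a logarithmic factor of the best weights, and new weights remain within a constant factor $\Lambda$.

Third, we show that no weighting rule can essentially improve on $\Lambda$. In particular, a ratio tending to one is impossible without some condition on the first stage.

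The starting point is that a wrong VaR biases the pseudo response in one direction only. This follows from Rockafellar and Uryasev (2002), and Dorn, Guo and Kallus (2025) use it for sensitivity bounds. Our new weights are in the spirit of minimum-distance estimation (Yatracos, 1985). Combining estimable lower bounds on distances with a minimax argument is an idea used by Bousquet, Kane and Moran (2019) in density estimation.

Section 2 describes the procedures and Section 3 states the results. Section 4 works out two designs analytically, and Section 5 concludes. The proofs are in the Supplement.

## 2 Methodology

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, whose law may depend on $n$. Some coordinates of $X$ may be unobserved. No location–scale structure is assumed.

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the population $L^2$ norm and inner product. For fitted functions, these and all means and variances are taken over a new observation, with the data held fixed. Write $P$ for the population mean, $P_I$ for the average over an index set $I$, and $P_n$ for the sample average. Let $\|f\|_n^2=P_nf^2$.

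For a threshold function $v$, define

$$\tilde Y(v)=v(X)-\tau^{-1}\{v(X)-Y\}_+,\qquad e_v(X)=E\{\tilde Y(v)\mid X\}.$$

The Rockafellar–Uryasev formula states that $e_0(X)=\max_s[s-\tau^{-1}E\{(s-Y)_+\mid X\}]$, with the maximum attained at $v_0(X)$. This formula and the definition give

$$e_v\le e_{v_0}=e_0,\qquad |\tilde Y(v)-\tilde Y(v')|\le\tau^{-1}|v-v'|. \tag{1}$$

The first stage returns a function $\hat v$ in a nonrandom linear space $V$ of dimension $\tilde p$. It may use the whole sample in any way. The quantile model average of WZZ is one example. Put $\hat Y=\tilde Y(\hat v)$.

The second-stage models are linear spaces $S_1,\dots,S_M$ of functions of the observed covariates. Each contains the constants and has dimension at most $\bar q$. Their sum $S$ has dimension $\tilde q\ge2$, and $S^0$ is its mean-zero subspace. Let $\Pi_l$ and $\Pi_S$ be the population projections onto $S_l$ and $S$.

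Let $\hat e_l$ be the least squares fit of $\hat Y$ in $S_l$. For $w$ in the unit simplex $\mathcal H_M$, put $\hat e_w=\sum_lw_l\hat e_l$. Split the sample into a fixed number $K\ge2$ of equal folds $I_k$, and let $\hat e_w^{[-k]}$ be the second-stage fit without fold $k$. The ESMA weights are

$$\hat w\in\arg\min_{w\in\mathcal H_M}\sum_{k=1}^KP_{I_k}\big(\hat Y-\hat e_w^{[-k]}\big)^2 .$$

We now define the new weights. By (1), every nonzero function $\chi\ge0$ gives a lower bound on the error of a forecast $f$:

$$\langle\chi,e_{\hat v}-f\rangle/\|\chi\|\le\|e_0-f\|.$$

The left side can be estimated even when $e_0$ cannot. Fix an integer $m\ge2$. Let $\mathcal K_m$ consist of the functions $\chi=(g_1+c)_+$, where $g_1,\dots,g_m\in S$ and the function $c$ solves $\sum_j(g_j+c)_+=1$ pointwise. Thus $\chi$ is a coordinate of the Euclidean projection of $(g_1,\dots,g_m)$ onto the simplex. The class takes values in $[0,1]$ and contains the constants 0 and 1.

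On the affine space $\mathcal A=\{f\in S:P_nf=P_n\hat Y\}$, define

$$\hat D(f)=\sup_{\chi\in\mathcal K_m}\frac{P_n\{\chi(\hat Y-f)\}}{(P_n\chi^2+m^{-3})^{1/2}} .$$

We choose a pilot $\hat h$ close to every forecast for which $\hat D$ is small, and fit the weights to it:

$$\hat h\in\arg\min_{h\in\mathcal A}\ \sup_{f\in\mathcal A}\frac{\|f-h\|_n}{\hat D(f)},\qquad \tilde w\in\arg\min_{w\in\mathcal H_M}\|\hat e_w-\hat h\|_n . \tag{2}$$

Here $0/0=0$.

## 3 Theoretical Results

We measure accuracy against the true ES, without the noise variance:

$$L(w)=\|\hat e_w-e_0\|^2,\qquad \xi_n=\min_{w\in\mathcal H_M}L(w).$$

Also define

$$b=e_0-e_{\hat v}\ge0,\qquad \Gamma_n=\operatorname{Var}(\Pi_Sb),\qquad \epsilon_n=\{(\tilde p+\tilde q)/n\}^{1/2}.$$

Constants below do not depend on $n$, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm.

**Assumption 1** $\|e_0\|\le C$, and $E(-Y)_+^{2+\nu}\le C$ for some $\nu>0$.

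**Assumption 2** $\|v\|_{\psi_2}\le C\|v\|$ for $v\in V$. Moreover, $\tilde p=o(n)$ and $\|\hat v\|=O_p(1)$.

**Assumption 3** $E\exp(g)\le\exp(\kappa^2\|g\|^2/2)$ for $g\in S^0$, and $\tilde q=o(n)$.

**Assumption 3′** $\|g\|_{\psi_2}\le C\|g\|$ for $g\in\bigcup_lS_l$, and $\bar q+\log M=o(n)$.

Assumption 1 replaces the fourth moments of WZZ. Assumption 2 keeps the sub-Gaussian condition of their Assumption 5 and asks for $\tilde p=o(n)$, but it does not require $\hat v$ to converge to anything. Assumptions 3 and 3′ are alternatives. The former places no restriction on $M$. The latter is Assumption 1 of WZZ with a growth condition much weaker than their Assumption 9, which requires $M=o(n^{1/2})$ and $\bar qM=o(n)$.

**Theorem 1.** *Under Assumptions 1–3,*

$$L(\hat w)^{1/2}\le(\xi_n+\Gamma_n)^{1/2}+O_p(\epsilon_n).$$

*With Assumption 3′ in place of Assumption 3, the remainder is $o_p(1)$. Both statements also hold when $e_0$ is replaced by any square-integrable target in the definitions of $L$, $\xi_n$ and $\Gamma_n$.*

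To compare with WZZ, let $v^\dagger$ be their pseudo-true VaR and put $\sigma^2(v)=E\operatorname{Var}\{\tilde Y(v)\mid X\}$. Their two risks are

$$R^\dagger(w)=\sigma^2(v^\dagger)+\|\hat e_w-e_{v^\dagger}\|^2,\qquad R^\ddagger(w)=\sigma^2(v_0)+L(w).$$

Theorem 1 and (1) immediately give the following.

**Corollary 1.** *Let Assumptions 1, 2 and either 3 or 3′ hold.*

*(i) If $\liminf\sigma^2(v^\dagger)>0$ and $\|\hat v-v^\dagger\|=o_p(1)$, then $R^\dagger(\hat w)/\min_wR^\dagger(w)\to_p1$.*

*(ii) If $\liminf\sigma^2(v_0)>0$ and $\Gamma_n=o_p(1)$, then $R^\ddagger(\hat w)/\min_wR^\ddagger(w)\to_p1$.*

*(iii) Under Assumption 3, if $\Gamma_n+\epsilon_n^2=o_p(\xi_n)$, then $L(\hat w)/\xi_n\to_p1$.*

Parts (i) and (ii) are the two conclusions of Theorem 4 of WZZ. Their Assumptions 10(iii)–(iv) imply $\Gamma_n=o_p(1)$, because

$$\Gamma_n^{1/2}\le\|b\|\le\|\tilde Y(v^\dagger)-\tilde Y(v_0)\|+\tau^{-1}\|\hat v-v^\dagger\| .$$

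Section 4.1 shows that the converse fails. Part (iii) is the stronger statement for excess risk.

We next remove the condition on $\Gamma_n$. All candidate forecasts share the mean error $Eb$, so the best weights incur it too. Since $b\ge0$, this mean also controls $\Gamma_n$.

**Theorem 2.** *Let Assumptions 1–3 hold and $\epsilon_n^2=o_p(\xi_n)$.*

*(i) We have $\|b\|=O_p(1)$ and*

$$\frac{L(\hat w)}{\xi_n}\le\{1+o_p(1)\}\Big\{1+2\kappa^2\log\Big(1+\frac{\|b\|^2}{\xi_n}\Big)\Big\}.$$

*(ii) Suppose also that the conditional density of $Y-v_0(X)$ lies between two positive constants on a fixed neighborhood of zero, and that $E(v-v_0)^4\le C\|v-v_0\|^4<\infty$ for all $v\in V$. Then $L(\hat w)/\xi_n=O_p(1)$.*

Section 4.2 shows that the logarithm cannot be removed for ESMA. The weights (2) do remove it. To state their constant, define

$$\Lambda_m=\sup\frac{\sum_{j=1}^m\|g_j\|^2}{\sum_{j=1}^m\|(r-g_j)_+\|^2},\qquad\Lambda=\sup_{m\ge2}\Lambda_m . \tag{3}$$

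The first supremum is over mean-zero $r\in L^2$ and over $g_1,\dots,g_m\in S^0$ that sum to zero and are not all zero. By Lemma S.3, these constants depend only on the law of the second-stage regressors. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $\bar\Phi=1-\Phi$.

**Proposition 1.** *Let $\gamma=\sup_{0\ne g\in S^0}\|g\|^2/(E|g|)^2$. Then*

$$\max(2,\gamma)\le\Lambda_2\le2\gamma,\qquad \Lambda_m\le\Lambda\le\frac m{m-1}\Lambda_m .$$

*In particular, $\Lambda$ is bounded under Assumption 3. For jointly Gaussian regressors,*

$$\Lambda_2=\frac1{2\Phi(u_*)-1}=2.96\ldots,$$

*where $u_*=0.436\ldots$ solves $u=2\{\varphi(u)-u\bar\Phi(u)\}$.*

The next theorem is our main result.

**Theorem 3.** *Under Assumptions 1–3, for each fixed $m\ge2$,*

$$L(\tilde w)^{1/2}\le\Big(\frac{m+2}{m-1}\,\Lambda\,\xi_n\Big)^{1/2}+O_p(\epsilon_n).$$

*The same holds if the least squares fits are replaced by any data-dependent $\hat e_l\in\mathcal A$ with $\max_l\|\hat e_l\|=O_p(1)$.*

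The bound has no separate term for the VaR error. It needs no density, no linear VaR and no restriction on $M$.

The pilot also competes with an oracle that tunes both stages. Let $\mathcal V\subset V$ be a possibly random set containing $\hat v$, with $\sup_{v\in\mathcal V}\|v\|=O_p(1)$. The set of all first-stage averages is the leading case. Let $L(v,w)$ be the loss when $v$ replaces $\hat v$. With the check loss $\rho_\tau(u)=u\{\tau-\mathbb I(u<0)\}$, define the first-stage regret within $\mathcal V$ by

$$\Delta_n=\tau^{-1}\sup_{v\in\mathcal V}E\{\rho_\tau(Y-\hat v)-\rho_\tau(Y-v)\}.$$

**Corollary 2.** *Under Assumptions 1–3,*

$$\|\hat h-e_0\|\le\Big(\frac{m+2}{m-1}\Lambda\Big)^{1/2}\Big\{\inf_{v\in\mathcal V,\,w\in\mathcal H_M}L(v,w)^{1/2}+\Delta_n\Big\}+O_p(\epsilon_n).$$

The regret $\Delta_n$ can vanish even when every member of $\mathcal V$ is far from $v_0$.

Finally, we give the lower bound.

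**Theorem 4.** *Fix a law of the observed regressors $Z$ and a space $S$ satisfying Assumption 3. Let $2\le m\le\tilde q-2$ and $1<\lambda<\Lambda_m$. There are candidate models with sum $S$, a function $v\in S$, a constant $c>0$, and laws $Q_1,\dots,Q_m$ with the following properties.*

*(i) Each law satisfies Assumption 1 and has one unobserved binary covariate. The conditional density of $Y$ is bounded above and away from zero on its support. The $\tau$-quantile of $Y$ given $Z$ is $v$.*

*(ii) For every first stage $\hat v\in S$ with $\|\hat v-v\|=o_p(1)$, and all weights $\check w$ computed from the observed data,*

$$\liminf_{n\to\infty}\max_{j\le m}Q_j\{L(\check w)\ge\lambda\xi_n+c\}\ge1/m .$$

Take $m$ large in Theorem 3, and take $m=\tilde q-2$ in Theorem 4. For every fixed sub-Gaussian design with $\tilde q\ge4$, the best ratio that can be guaranteed over response laws and candidate sets therefore lies in

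$$\Big[\frac{\tilde q-3}{\tilde q-2}\,\Lambda,\ \Lambda\Big].$$

Taking $m=2$ in Theorem 4 shows that this ratio is at least 2, and at least 2.96 for Gaussian regressors.

## 4 Analytical Examples

### 4.1 Design 1

Let $Y=\mu(Z)+U+\eta$, where $Z$, $U$ and $\eta$ are independent and $X=(Z,U)$. The covariate $U$ is unobserved and has positive variance. The laws of $U$ and $\eta$ are fixed. Suppose Assumptions 1–3 hold and $\|\hat v-\mu-c\|=o_p(1)$ for a constant $c$, as when the first stage learns the quantile of $Y$ given $Z$.

Assumption 10(iv) of WZZ fails, since $v_0$ contains $U$. However, $e_0-e_{\mu+c}$ depends on $U$ alone, so its projection onto $S$ is constant. Hence

$$\Gamma_n\le\tau^{-2}\|\hat v-\mu-c\|^2=o_p(1),\qquad \xi_n\ge\operatorname{Var}(U).$$

Corollary 1(iii) gives $L(\hat w)/\xi_n\to_p1$.

### 4.2 Design 2

Let $Z_1,Z_2$ be independent standard normal variables. Take $S_1=\operatorname{span}(1,Z_1)$, $S_2=\operatorname{span}(1,Z_1,Z_2)$ and $\hat v=v=Z_1$. Apply Lemma S.4 with $r=-\mathbb I(Z_2>t)$, once with $a=r$ and once with $a=0$. The two laws give the same distribution to the observed data, and the scale $\delta$ in the lemma need not depend on $t$.

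Under the first law $v=v_0$, and $L(w)$ converges uniformly to a constant plus $w_1^2\delta^2\varphi(t)^2$. Any rule that is asymptotically optimal under this law, in the sense of WZZ, must have $w_2\to_p1$. ESMA is such a rule.

Under the second law $L(w)$ converges uniformly to $\delta^2\{\bar\Phi(t)^2+w_2^2\varphi(t)^2\}$. Hence $\xi_n\to_p\xi=\delta^2\bar\Phi(t)^2$ and $\Gamma_n=\delta^2\varphi(t)^2$. The same rule has limiting loss exactly $\xi+\Gamma_n$. Its limiting ratio is

$$1+\varphi(t)^2/\bar\Phi(t)^2\sim\log(1/\xi)\qquad(t\to\infty).$$

Thus Theorem 1 is attained, and the order in Theorem 2(i) is sharp. Moreover, no rule can both be optimal whenever the VaR is correct and have a uniformly bounded ratio otherwise. This is why Theorems 1 and 3 concern different weights.

## 5 Conclusion

A consistent VaR forecast is not needed for an oracle inequality in ES averaging. ESMA is optimal when the first-stage bias is nearly uncorrelated with the regressors, and it loses at most a logarithmic factor otherwise. The weights (2) reduce the loss to a design constant that is essentially the best possible.

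Several questions remain. Our ratio statements require $\xi_n$ to dominate $(\tilde p+\tilde q)/n$. Evaluating $\hat D$ is a nonconvex problem, and we give neither a fast algorithm nor a numerical study. The laws in Theorem 4 are not location–scale models, so a smaller constant may be possible within that class. We also do not know whether $\Lambda=\Lambda_2$ for Gaussian regressors.

## Supplement: Proofs

Throughout, $\zeta$ denotes a nonnegative $O_p(\epsilon_n)$ variable that may change between lines. It does not depend on the weights or functions over which a bound is asserted. Constants may depend on $\tau$, $K$, $m$ and the assumptions. Let $V_B=\{v\in V:\|v\|\le B\}$. Since $\|\hat v\|=O_p(1)$, bounds that are uniform over $V_B$ for every fixed $B$ apply to $\hat v$.

### S.1 Uniform bounds

**Lemma S.1.** *Let Assumptions 1–2 hold. Let $\mathcal G$ be the unit ball of $S$ under Assumption 3, and the union of the unit balls of the $S_l$ under Assumption 3′. Let $I$ be the sample, a fold, or the complement of a fold. Let $\hat e_l^I(v)$ be the least squares fit of $\tilde Y(v)$ on $I$. Then*

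$$\sup_{g,g'\in\mathcal G}|(P_I-P)gg'|,\qquad\sup_{g\in\mathcal G,\,v\in V_B}|(P_I-P)g\tilde Y(v)|,\qquad\sup_{l,\,v\in V_B}\|\hat e^I_l(v)-\Pi_le_v\|$$

*are $O_p(\epsilon_n)$ under Assumption 3 and $o_p(1)$ under Assumption 3′.*

*Proof.* A $d$-dimensional unit ball has a $1/2$-net of size at most $5^d$, and lies in twice the convex hull of that net. We may therefore replace $\mathcal G$ by a finite subset $N$. In the two cases, $\log|N|\le\tilde q\log5$ and $\log|N|\le\bar q\log5+\log M$. Products of sub-Gaussian variables are sub-exponential, so Bernstein's inequality and a union bound give the first claim.

By (1), $\tilde Y_i(v)-\tilde Y_i(0)$ is a $\tau^{-1}$-Lipschitz function of $v(X_i)$ that vanishes at zero. Let $s_i$ be independent random signs. Apply symmetrization and the contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12). For $g\in N$ and sufficiently small $\theta>0$,

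$$
\begin{aligned}
&E\exp\Big[\theta|I|\sup_{V_B}\big|(P_I-P)g\{\tilde Y(v)-\tilde Y(0)\}\big|\Big]\\
&\qquad\le E\exp\Big[\frac{4\theta}\tau\sup_{V_B}\Big|\sum_{i\in I}s_ig(X_i)v(X_i)\Big|\Big]\le2\cdot5^{\tilde p}\exp(C_Bn\theta^2).
\end{aligned}
$$

The last step uses a net of $V_B$ and the sub-exponential moment bound. Sum over $N$ and take $\theta=\{(\tilde p+\log|N|+1)/n\}^{1/2}\to0$. This part of the second supremum is then $O_p(\theta)$.

It remains to treat $\tilde Y(0)=-\tau^{-1}(-Y)_+$. Under Assumption 3, take an orthonormal basis $(\phi_j)$ of $S$. Hölder's inequality gives

$$E\sup_{\mathcal G}|(P_I-P)g\tilde Y(0)|^2\le|I|^{-1}\sum_jE\{\phi_j^2\tilde Y(0)^2\}\le C\tilde q/n .$$

Under Assumption 3′, truncate $\tilde Y(0)$ at a level $T$. The bounded part contributes $o_p(1)$ by Bernstein's inequality. The rest contributes $O_p(T^{-\nu/2})$ by Cauchy–Schwarz and the first claim. Letting $T\to\infty$ completes the second claim.

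Finally, put $d=\hat e^I_l(v)-\Pi_le_v$. The normal equations give

$$P_Id^2=(P_I-P)\,d\{\tilde Y(v)-\Pi_le_v\}.$$

The norm $\|e_v\|$ is bounded on $V_B$, so the third claim follows from the first two. ∎

**Lemma S.2.** *Under Assumptions 1–3, uniformly in $\chi\in\mathcal K_m$, $v\in V_B$ and $g\in S$,*

$$|(P_n-P)\chi\tilde Y(v)|\le\zeta,\qquad|(P_n-P)\chi g|\le\zeta\|g\|,\qquad|(P_n-P)\chi^2|\le\zeta .$$

*Proof.* For $s\ge0$, we have $\chi>s$ exactly when $\sum_j(g_j-g_1+s)_+<1$. Equivalently, $\sum_{j\in J}(g_j-g_1+s)<1$ for every $J\subset\{1,\dots,m\}$. Each of these $2^m$ conditions defines the positivity set of a function of $(X,s)$ in a space of dimension $\tilde q+1$.

Hence $\mathcal K_m$ is a VC-subgraph class of index at most $C\tilde q$. For $0<\eta<1$ and every probability measure $Q$, its $\eta$-covering number in $L^2(Q)$ is at most $(C/\eta)^{C\tilde q}$ (van der Vaart and Wellner, 1996, Theorem 2.6.7).

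Let $\mathcal F$ be either $\{\tilde Y(v):v\in V_B\}$ or the unit ball $\mathcal G$ of $S$. Put

$$\varrho=\|\tilde Y(0)\|_n+\tau^{-1}\sup_{V_B}\|v\|_n+\sup_{\mathcal G}\|g\|_n .$$

The net and Bernstein bounds above give $E\varrho=O(1)$. In $L^2(P_n)$, the class $\mathcal F$ has radius at most $\varrho$ and an $\eta\varrho$-net of size at most $(3/\eta)^{\tilde p+\tilde q}$.

For each nonzero net point $F$, cover $\mathcal K_m$ under the probability measure proportional to $F^2dP_n$. Since $0\le\chi\le1$, this gives a $2\eta\varrho$-net of the product class, of size at most $(C/\eta)^{C(\tilde p+\tilde q)}$. Symmetrization and Dudley's entropy bound give the first two claims. The third follows in the same way, because squaring is Lipschitz on $[0,1]$. ∎

### S.2 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Put

$$f_w=\sum_lw_l\Pi_le_{\hat v},\qquad y=\Pi_Se_{\hat v},\qquad z=\Pi_Se_0-Eb .$$

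These functions have the same mean, and $\|y-z\|^2=\Gamma_n$. Orthogonality gives

$$\|f_w-e_0\|^2=\|e_0-\Pi_Se_0\|^2+(Eb)^2+\|f_w-z\|^2 . \tag{S1}$$

The first-order condition for $\hat w$ states that, for every $w\in\mathcal H_M$,

$$\sum_kP_{I_k}\big\{(\hat Y-\hat e_{\hat w}^{[-k]})(\hat e_w^{[-k]}-\hat e_{\hat w}^{[-k]})\big\}\le0 .$$

Under Assumption 3, use Lemma S.1 first to replace $P_{I_k}$ by $P$, and then to replace the fits by $f_w$ and $f_{\hat w}$. This gives

$$\langle y-f_{\hat w},f_w-f_{\hat w}\rangle\le\zeta\big(\|y-f_{\hat w}\|+\|f_w-f_{\hat w}\|+\zeta\big). \tag{S2}$$

Expanding $\|f_w+y-f_{\hat w}-z\|^2\ge0$ gives

$$\|f_{\hat w}-z\|^2\le\|f_w-z\|^2+\Gamma_n+2\langle y-f_{\hat w},f_w-f_{\hat w}\rangle . \tag{S3}$$

For nonnegative numbers, considering separately $\alpha+\beta\ge\zeta$ and $\alpha+\beta<\zeta$ shows that

$$\alpha^2\le\beta^2+\zeta(\alpha+\beta+\zeta)\quad\Longrightarrow\quad\alpha\le\beta+2\zeta . \tag{S4}$$

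Therefore $\|f_{\hat w}-z\|\le(\|f_w-z\|^2+\Gamma_n)^{1/2}+\zeta$. Combine this with (S1) and $\sup_w\|\hat e_w-f_w\|\le\zeta$, and minimize over $w$.

Under Assumption 3′, all fits lie in an $O_p(1)$ multiple of the convex hull of $\mathcal G$. Lemma S.1 then gives (S2) with right side $o_p(1)$, uniformly in $w$. The conclusion follows from (S1) and (S3). Only square integrability of the target $e_0$ was used. ∎

*Proof of Theorem 2.* Assumptions 1–2 and (1) give $\|b\|=O_p(1)$. Let $\xi^*=\min_w\|f_w-e_0\|^2$. Lemma S.1 gives $\xi^*/\xi_n\to_p1$, and (S1) gives $(Eb)^2\le\xi^*$.

If $Eb=0$, then $b=0$ and $\Gamma_n=0$. Otherwise $b/Eb$ is a probability density. By Jensen's inequality, its relative entropy is at most $H=\log\{\|b\|^2/(Eb)^2\}$. For a unit $g\in S^0$ and $\theta>0$, the Donsker–Varadhan inequality gives

$$\theta\langle g,b\rangle/Eb\le H+\log E\exp(\theta g)\le H+\kappa^2\theta^2/2 .$$

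Optimize over $\theta$ and $g$. Since $s\mapsto s\log(1+\|b\|^2/s)$ is increasing,

$$\Gamma_n\le2\kappa^2(Eb)^2H\le2\kappa^2\xi^*\log(1+\|b\|^2/\xi^*).$$

Theorem 1 now gives (i).

For (ii), put $d=\hat v-v_0$. Then

$$b=\tau^{-1}\int_0^d\{F_{Y|X}(v_0+u)-\tau\}\,du ,$$

which lies between two positive multiples of $\min(d^2,|d|)$. The fourth-moment condition gives $\|b\|\le C\min(\|d\|^2,\|d\|)$. By the Paley–Zygmund inequality, $|d|\ge\|d\|/2$ with probability bounded away from zero. Hence $Eb\ge c\min(\|d\|^2,\|d\|)$. It follows that $\Gamma_n\le\|b\|^2\le C(Eb)^2\le C\xi^*$, and Theorem 1 applies. ∎

### S.3 Proof of Proposition 1

**Lemma S.3.** *Let $g_1,\dots,g_m\in S^0$ sum to zero and not all vanish. There are $t>0$ and a mean-zero function $r_*$ of $(g_1,\dots,g_m)$ such that $\sum_j(r_*-g_j)_+=t$. Any such $r_*$ minimizes $\sum_j\|(r-g_j)_+\|^2$ over mean-zero $r$.*

*The functions $\chi_j=(r_*-g_j)_+/t$ belong to $\mathcal K_m$ and sum to one. With $A^2=\sum_j\|\chi_j\|^2\ge1/m$,*

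$$-\sum_j\langle\chi_j,g_j\rangle\ge A\Big(\Lambda^{-1}\sum_j\|g_j\|^2\Big)^{1/2}. \tag{S5}$$

*Proof.* For $t>0$, define $r_t$ pointwise by $\sum_j(r_t-g_j)_+=t$. It is Lipschitz in $t$, and

$$\min_jg_j+t/m\le r_t\le\min_jg_j+t .$$

Since $E\min_jg_j<0$, some $t>0$ gives $Er_t=0$. Take $r_*=r_t$. The $\chi_j$ belong to $\mathcal K_m$ because they are generated by the functions $-g_j/t$.

For any mean-zero $r$, the identity $\sum_j\chi_j=1$ gives

$$\sum_j\langle\chi_j,r-g_j\rangle=-\sum_j\langle\chi_j,g_j\rangle=\sum_j\langle\chi_j,r_*-g_j\rangle=tA^2 .$$

The left side is at most $A\{\sum_j\|(r-g_j)_+\|^2\}^{1/2}$, with equality at $r_*$. Thus $r_*$ is a minimizer, and the minimum is $t^2A^2$. Definition (3) gives $t^2A^2\ge\Lambda^{-1}\sum_j\|g_j\|^2$, which proves (S5). ∎

*Proof of Proposition 1.* Take arbitrary $g_1,\dots,g_m\in S^0$ with average $\bar g$, and a mean-zero $r$. Subtracting $\bar g$ from $r$ and from each $g_j$ shows that

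$$\sum_{j}\|g_j-\bar g\|^2\le\Lambda_m\sum_{j}\|(r-g_j)_+\|^2 .$$

As in Maurey's sampling argument, draw the $g_j$ independently from a finitely supported law $\pi$ on $S^0$. Taking expectations gives

$$(m-1)E_\pi\|g-E_\pi g\|^2\le m\Lambda_mE_\pi\|(r-g)_+\|^2 . \tag{S6}$$

Choosing $\pi$ uniform on any tuple in (3) proves $\Lambda\le m\Lambda_m/(m-1)$.

For $m=2$, take $g_1=-g_2=g$ with $\|g\|=1$. Let $u>0$ solve $u=E(|g|-u)_+$, and put $r=u-(|g|-u)_+$. Then $Er=0$ and $(r\mp g)_+=u\mp[g]_u$, where $[g]_u$ is $g$ clipped to $[-u,u]$. These two functions have a constant sum, so $r$ is optimal by Lemma S.3. The ratio in (3) is therefore $1/J$, where

$$J=u^2+E\min(g^2,u^2).$$

Since $E\min(|g|,u)=E|g|-u$, we have

$$\tfrac12(E|g|)^2\le u^2+(E|g|-u)^2\le J\le uE|g|\le(E|g|)^2 .$$

Thus $\gamma\le\Lambda_2\le2\gamma$. The choice $r=0$ gives $\Lambda_2\ge2$. Hölder's inequality gives $\gamma\le\sup Eg^4/\|g\|^4$, which is bounded under Assumption 3. For standard normal $g$,

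$$J=u^2+2\Phi(u)-1-2u\{\varphi(u)-u\bar\Phi(u)\}=2\Phi(u)-1 .\qquad∎$$

### S.4 Proofs of Theorem 3 and Corollary 2

The upper and lower bounds use the same identity. For $\lambda>1$ and $s=\lambda/(\lambda-1)$, expanding the squares gives

$$\lambda\|sg-a\|^2-\|sg\|^2=s\{\lambda\|g-a\|^2-\|a\|^2\}. \tag{S7}$$

*Proof of Theorem 3.* Put

$$\lambda'=\frac{m+3/2}{m-1}\Lambda,\qquad\lambda=\frac{m+2}{m-1}\Lambda .$$

By Proposition 1, $2\le\Lambda\le C$. The statements below hold on an event whose probability tends to one. On this event, $\|\cdot\|_n$ and $\|\cdot\|$ agree on $S$ up to a factor $1\pm\zeta$.

*Step 1: $\hat D$ bounds the true error from below.* By Lemma S.2, the denominator in $\hat D$ is at least $\max(\|\chi\|,m^{-3/2})$. Since $\chi\ge0$ and $e_{\hat v}\le e_0$, the numerator is at most $\langle\chi,e_0-f\rangle+\zeta(1+\|f\|)$. Hence

$$\hat D(f)\le\|f-e_0\|+\zeta(1+\|f\|),\qquad f\in\mathcal A. \tag{S8}$$

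*Step 2: forecasts with small $\hat D$ are close together.* Take $f_1,\dots,f_m\in\mathcal A$, not all equal, with average $\bar f$. Put $d_j=f_j-\bar f$. Since $P_nd_j=0$, Lemma S.2 with $\chi=1$ gives $|Ed_j|\le\zeta\|d_j\|$.

Apply Lemma S.3 to $g_j=d_j-Ed_j$. The $\chi_j$ sum to one and $P_n(\hat Y-\bar f)=0$, so the response cancels:

$$\sum_jP_n\{\chi_j(\hat Y-f_j)\}=-\sum_jP_n(\chi_jd_j)\ge(1-\zeta)A\Big(\Lambda^{-1}\sum_j\|d_j\|_n^2\Big)^{1/2}.$$

The inequality uses (S5), Lemma S.2, $A^2\ge1/m$ and $\Lambda\le C$. By the definition of $\hat D$ and Cauchy–Schwarz, the left side is at most

$$(A^2+m^{-2}+\zeta)^{1/2}\Big\{\sum_j\hat D(f_j)^2\Big\}^{1/2}.$$

As $m^{-2}\le A^2/m$, we obtain, simultaneously for all $m$-tuples in $\mathcal A$,

$$\sum_j\|f_j-\bar f\|_n^2\le\frac{m-1}m\,\lambda'\sum_j\hat D(f_j)^2 . \tag{S9}$$

*Step 3: a common center exists.* Sampling in (S9), as in (S6), shows that every finitely supported law $\pi$ on $\mathcal A$ satisfies

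$$E_\pi\|f-E_\pi f\|_n^2\le\lambda'E_\pi\hat D(f)^2 .$$

Fix a finite set $F\subset\mathcal A$. The expression $E_\pi\{\|f-h\|_n^2-\lambda'\hat D(f)^2\}$ is convex in $h\in\operatorname{conv}F$ and linear in the law $\pi$ on $F$. For each $\pi$, its minimum over $h$ is nonpositive. By the minimax theorem, the balls

$$\{h\in\mathcal A:\|f-h\|_n^2\le\lambda'\hat D(f)^2\},\qquad f\in F,$$

have a common point. They are compact, so the same holds with $F=\mathcal A$. The finite sublevel sets of the first objective in (2) are intersections of compact balls. Hence $\hat h$ exists, and

$$\|f-\hat h\|_n\le\sqrt{\lambda'}\,\hat D(f)\quad\text{for all }f\in\mathcal A. \tag{S10}$$

*Step 4: the oracle inequality.* Fix $w$ and let $s=\lambda/(\lambda-1)\le2$. Put

$$g=\hat e_w-\hat e_{\tilde w},\qquad a=e_0-\hat e_{\tilde w},\qquad f=\hat e_{\tilde w}+sg .$$

The fits belong to $\mathcal A$ because each model has an intercept. Thus $f\in\mathcal A$, and $\|f\|=O_p(1)$ uniformly in $w$.

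The first-order condition for $\tilde w$ is $P_n\{g(\hat e_{\tilde w}-\hat h)\}\ge0$. It implies $\|sg\|_n\le\|f-\hat h\|_n$. The ratio $\lambda/\lambda'>1$ is fixed, so (S8) and (S10) give

$$\|sg\|\le\sqrt\lambda\,\|sg-a\|+\zeta .$$

Square this and use (S7) to obtain

$$\|a\|^2\le\lambda\|g-a\|^2+\zeta(\|a\|+\|g-a\|+\zeta).$$

Here $\|a\|^2=L(\tilde w)$ and $\|g-a\|^2=L(w)$. Apply (S4) and minimize over $w$. The only properties of the fits used were $\hat e_l\in\mathcal A$ and $\max_l\|\hat e_l\|=O_p(1)$. ∎

*Proof of Corollary 2.* Equations (S8) and (S10) at $f=\hat e_1$ give $\|\hat h\|=O_p(1)$. The constant $c$ for which $\Pi_Se_0+c\in\mathcal A$ equals $-Eb+O_p(\epsilon_n)$. Apply Theorem 3 to the two forecasts $\hat h$ and $\Pi_Se_0+c$. The resulting average is $\hat h$, so

$$\|\hat h-e_0\|\le\sqrt\lambda\,\{\|e_0-\Pi_Se_0\|^2+(Eb)^2\}^{1/2}+\zeta .$$

The identity $\tilde Y(v)=Y-\tau^{-1}\rho_\tau(Y-v)$ gives $0\le Eb\le E(e_0-e_v)+\Delta_n$ for every $v\in\mathcal V$. By (S1) and Lemma S.1, uniformly in $v\in\mathcal V$ and $w$,

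$$\big[\|e_0-\Pi_Se_0\|^2+\{E(e_0-e_v)\}^2\big]^{1/2}\le L(v,w)^{1/2}+\zeta .$$

Combining the three bounds proves the claim. ∎

### S.5 Proof of Theorem 4

**Lemma S.4.** *Let $v\in S$, and let $r\le a$ be bounded functions of $Z$. Let $\delta>0$ be sufficiently small, depending only on $\tau$ and the bounds on $r$ and $a$. There is a law with $X=(Z,W)$ and $W\in\{-1,1\}$ such that*

$$e_v=v-1+\delta r,\qquad e_0=v-1+\delta a .$$

*The law of $(Z,Y)$ does not depend on $a$, and the $\tau$-quantile of $Y$ given $Z$ is $v$. The density of $Y$ given $X$ lies in $[\tau/6,3\tau/2]$ on its support, and $Y-v$ is bounded. If $a=r$, then $v_0=v$.*

*Proof.* Let $F$ be the uniform distribution function on $[-2,2/\tau-2]$. Choose a smooth function $G$, supported inside this interval, that equals one near zero and satisfies $\int_{-\infty}^0G=0$. Put

$$\varsigma=1-\delta r,\qquad\alpha=\{\delta(a-r)/\varsigma\}^{1/2}.$$

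Let $W$ be a fair sign independent of $Z$. Given $X$, let $T$ have distribution function $F+\tau W\alpha G$, and set $Y=v+\varsigma T$.

For small $\delta$, we have $\varsigma\in[1/2,3/2]$ and $|\alpha G'|\le1/4$. The law is then well defined and has the stated density bounds. Given $Z$ alone, $T$ has distribution function $F$, and $F(0)=\tau$.

For $u$ in a fixed neighborhood of zero,

$$u-\tau^{-1}E\{(u-T)_+\mid X\}=u-\tau^{-1}\int_{-\infty}^u(F+\tau W\alpha G)=-1-\frac{u^2}4-W\alpha u .$$

The left side is concave on the real line and equals $-1$ at zero. For small $\delta$, it has its unique maximum $-1+\alpha^2$ at $u=-2W\alpha$. Hence $e_v=v-\varsigma$, $e_0=v-\varsigma+\varsigma\alpha^2$ and $v_0=v-2W\alpha\varsigma$. ∎

*Proof of Theorem 4.* Choose $x_1,\dots,x_m\in S^0$, summing to zero, for which the ratio in (3) exceeds $\lambda$. We may take $r=r_*$ from Lemma S.3. With $s=\lambda/(\lambda-1)$, put

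$$a_j=\max(r,x_j)=x_j+(r-x_j)_+,\qquad g_j=x_j/s .$$

Then $\sum_j\|sg_j\|^2>\lambda\sum_j\|sg_j-a_j\|^2$. By (S7), $\sum_j\|a_j\|^2>\lambda\sum_j\|g_j-a_j\|^2$. Moreover, $\sum_ja_j$ is constant by Lemma S.3, and so is orthogonal to $S^0$. Therefore

$$\inf_{y\in S^0}\sum_j\|a_j-y\|^2>\lambda\sum_j\|a_j-g_j\|^2 . \tag{S11}$$

Clip $r$ and the $a_j$ at a common large level, and subtract the mean of the clipped $r$ from all of them. This preserves $r\le a_j$ and $Er=0$. By continuity in $L^2$, it also preserves (S11). We may thus assume that these functions are bounded.

The $g_j$ span at most $m-1$ dimensions, and $\dim S^0\ge m+1$. Choose a unit $v\in S^0$ orthogonal to $r$ and to every $g_j$. Let $Q_j$ be the law from Lemma S.4 with $a=a_j$. This proves (i).

Take the candidate models $S_j=\operatorname{span}(1,v+\delta g_j)$ for $j\le m$, and $S_{m+1}=S$. For $j\le m$,

$$\Pi_je_v=-1+\frac{1+\delta^2\langle r,g_j\rangle}{1+\delta^2\|g_j\|^2}(v+\delta g_j)=v-1+\delta g_j+O(\delta^2)\quad\text{in }L^2 .$$

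Define $L_j^*(w)=\|\sum_lw_l\Pi_le_v-(v-1+\delta a_j)\|^2$. Putting all weight on model $j$ gives

$$\min_wL_j^*(w)\le\delta^2\|a_j-g_j\|^2+O(\delta^3).$$

Every average $\sum_lw_l\Pi_le_v$ has the form $v-1+\delta y$ with $y\in S^0$. By (S11), we can fix $\delta$ small and find $c>0$ such that

$$\sum_j\Big\{L_j^*(w)-\lambda\min_{w'}L_j^*(w')\Big\}\ge2mc\qquad\text{for all }w\in\mathcal H_M .$$

The observed data have the same law under every $Q_j$, so we may use one sample for all $j$. Let $L_j$ be the loss of the fitted averages under $Q_j$. Lemma S.1, (1) and $\|\hat v-v\|=o_p(1)$ give $\sup_w|L_j(w)-L_j^*(w)|=o_p(1)$.

With probability tending to one, some $j$ therefore satisfies $L_j(\check w)\ge\lambda\min_wL_j(w)+c$. The probabilities of these $m$ events sum to at least $1-o(1)$, which proves (ii). ∎
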